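# A sharp one-third bound on the weak-selection barrier to opinion spreading on networks without dominant vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Yang and Szolnoki expressed the condition for a new opinion to spread on a weighted network through the coalescence times of three random walks. We ask how demanding this condition can be. We use their model: an undirected network, accumulated scores, pairwise comparison, one uniformly placed seed and weak selection. The condition takes the form $\Gamma>\zeta$, where the advantage $\Gamma$ involves only pairs of walks and the barrier $\zeta$ depends only on the network. We prove that $\zeta\le 1/3+C\pi_*^{1/4}$ on every connected network, where $\pi_*$ is the largest share of the total weighted degree held by one vertex and $C$ is an absolute constant. No mixing, regularity or symmetry is assumed. The value $1/3$ is optimal, and the star shows that the error term cannot be dropped. Among vertex-transitive networks of a given size, the complete graph with equal weights uniquely maximizes the barrier. For coordination games with equal basic scores, the classical one-third law is therefore sufficient for a new opinion to be favored on all large regular networks and on all unweighted networks of large minimum degree. The same method extends Strobeck's theorem on subdivided populations, as an inequality, to every sample size.

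**When people gain from agreeing with their neighbors, a new opinion is handicapped while it is rare. In a large well-mixed population under weak selection, the one-third law states how much better the opinion must be to overcome this handicap. One might expect that communities, bottlenecks or uneven ties could make the handicap larger. We show that they cannot, up to an error that vanishes when no individual holds an appreciable share of all ties.**

## I. Introduction

Consider a coordination game between two options $A$ and $B$, and let $x^*$ be the frequency of $A$ at which both earn the same score. In a large well-mixed population under weak selection, a single $A$ takes over more often than a neutral mutant if $x^*<1/3$, and less often if $x^*>1/3$ [1]. Lessard and Ladret traced this one-third law to the genealogy of samples of size three [2]. Modified laws have been obtained for particular structures, such as the finite island model [3] and, by pair approximation, regular graphs [4].

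For general graphs, Allen *et al.* reduced weak selection to coalescing random walks [5], and McAvoy and Allen extended the reduction to a broad class of models [6]. Li *et al.* [7] applied this approach to binary opinions whose scores combine public information with feedback from neighbors. These formulas answer the question for one graph at a time. For a coordination game they require solving a linear system with order $N^3$ unknowns, and they do not show which thresholds can occur.

In this work we bound the threshold over all graphs at once. The contribution of three walks reduces to one number $\zeta$, which tends to $1/3$ on complete graphs. Our main result, Theorem 1, shows that this value is asymptotically the largest possible among networks without a dominant vertex. This includes networks with bottlenecks at many scales, whose genealogies are far from those of a well-mixed population. We also bound the contribution of two walks, which yields conditions for spreading that involve no coalescence times.

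The proof has two main ingredients. First, the probabilities that walks avoid each other are the coefficients of a stable polynomial. Here we adapt a method used for the exclusion process by Borcea, Brändén and Liggett [8], and for other particle systems by Liggett and Vandenberg-Rodes [9]. Second, we follow in time an $\ell^3$ tensor norm of these probabilities, of the kind studied by Lim [10]. The new step is to show that stability makes the decrease of this norm control the barrier.

Section II defines the model. Section III proves the main bounds and applies them, and Section IV concludes. The Appendix contains the weak-selection expansion and the estimates for two walks.

## II. Model

We use the model of Ref. [7]. Let $G$ be a connected graph on $N\ge3$ vertices with symmetric weights $\omega_{ij}\ge0$ and no loops. Put

$$\omega_i=\sum_j\omega_{ij},\qquad W=\sum_i\omega_i,\qquad p_{ij}=\frac{\omega_{ij}}{\omega_i},\qquad \pi_i=\frac{\omega_i}{W},$$

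$$\eta=\sum_i\pi_i^2,\qquad \pi_*=\max_i\pi_i,\qquad p_*=\max_{i,j}p_{ij}.$$

Then $\eta\le\pi_*\le\min(p_*,1/2)$. We call $G$ *regular* if all $\omega_i$ are equal. It is *vertex-transitive* if its weight-preserving automorphisms act transitively on the vertices.

Vertex $i$ holds opinion $A$ ($s_i=1$) or $B$ ($s_i=0$). Let $P=(p_{ij})$ and $u=Ps$. The score of $i$ is

$$f_i=\begin{cases}\delta_A+\omega_i\,[a u_i+b(1-u_i)],& s_i=1,\\ \delta_B+\omega_i\,[c u_i+d(1-u_i)],& s_i=0.\end{cases}$$

Here $\delta_A,\delta_B$ are the basic scores and $a,b,c,d$ are the feedback scores. We assume a coordination game, $a>c$ and $d>b$, and write

$$\Delta=a-b-c+d,\qquad x^*=(d-b)/\Delta .$$

Vertex $i$ copies vertex $j$ at rate $2p_{ij}/(1+e^{-\beta(f_j-f_i)})$, where $\beta$ is the intensity of selection. The factor 2 only fixes the unit of time.

Let $\rho_A$ be the probability that one uniformly placed $A$ takes over a population of $B$, and define $\rho_B$ symmetrically. Both equal $1/N$ at $\beta=0$. We say that $A$ is *favored* if $d\rho_A/d\beta>0$ at $\beta=0$, and *disfavored* if this derivative is negative. Thus the limit of weak selection precedes any limit of large graphs.

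## III. Results

### A. Coalescing random walks

Start a walker at every vertex. Walkers jump from $i$ to $j$ at rate $p_{ij}$, move independently until they meet, and move together afterwards. At time $t$, the starting vertices are partitioned into blocks according to which walkers have coalesced.

Let $q_t(S)$ be the probability that the vertices of $S$ lie in distinct blocks. Equivalently, it is the probability that independent walkers started from $S$ have not met by time $t$. We have $q_0(S)=1$ and

$$\partial_tq_t(S)=\sum_{i\in S}\sum_{j\notin S}p_{ij}\,q_t\big((S\setminus\{i\})\cup\{j\}\big)-|S|\,q_t(S).\tag{1}$$

We write $q_t(i,j)$ and $q_t(i,j,k)$, with value zero if two arguments coincide. We extend these functions multilinearly to row vectors, identifying a vertex with its unit vector. Let $P_i$ be row $i$ of $P$. For every vector $\nu$,

$$\partial_tq_t(\nu,\nu,\nu)=3q_t(\nu P-\nu,\nu,\nu)-6\sum_i\nu_i^2\,q_t(i,P_i,\nu).\tag{2}$$

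Indeed, the first term applies the generator of three independent walks at every triple. At a triple $(i,i,k)$ this generator gives $2q_t(i,P_i,k)$, whereas the true derivative is zero. The second term removes these contributions.

The same calculation for pairs gives $\partial_tq_t(\pi,\pi)=-2\sum_i\pi_i^2q_t(i,P_i)$. With $\tau_{ij}=\int_0^\infty q_t(i,j)\,dt$, integration gives the remeeting identity of Ref. [5]:

$$\sum_{i,j}\pi_i^2p_{ij}\tau_{ij}=\frac{1-\eta}{2}.\tag{3}$$

Now give the triple of starting points $(i,j,k)$ the weight $\pi_i^2p_{ij}p_{ik}$. Define three weighted sums of expected durations:

- $X$ counts the time when the walkers from $i$ and $j$ are together and the third is separate.
- $Y$ counts the time when the walkers from $j$ and $k$ are together and the third is separate.
- $Z$ counts the time when all three are separate.

Thus

$$Z=\sum_i\pi_i^2\int_0^\infty h_i(t)\,dt,\qquad h_i(t)=q_t(i,P_i,P_i).$$

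By the symmetry between $j$ and $k$, Eq. (3) says that $X+Y+Z=(1-\eta)/2$. Set

$$\theta=\frac{2X+Z}{1-\eta}=\frac{\sum_{i,j,k}\pi_i^2p_{ij}p_{ik}\tau_{jk}}{1-\eta},\qquad \zeta=\frac{2Z}{1-\eta},\qquad K=\sum_{i,j}\pi_ip_{ij}\tau_{ij}.$$

The next proposition rearranges the formula of Ref. [7]. It is derived in Appendix A.

**Proposition 1.** *Let*

$$\Gamma=\frac2\Delta\left[\theta(a-d)+(1-\theta)(b-c)+\frac{2K(\delta_A-\delta_B)}{W(1-\eta)}\right].$$

*Then*

$$N\rho_A=1+\frac{\beta W(1-\eta)\Delta}{4}\,(\Gamma-\zeta)+O(\beta^2).\tag{4}$$

*The same formula holds for $N\rho_B$ with $-\Gamma$ in place of $\Gamma$.*

We call $\Gamma$ the *advantage* of $A$ and $\zeta$ the *barrier*. The sign of $\Gamma$ decides which opinion fixes more often. For $\delta_A=\delta_B$, this is the criterion of Tarnita *et al.* [11] with structure coefficient $\theta/(1-\theta)$. When $|\Gamma|<\zeta$, both opinions are disfavored as newcomers.

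### B. Two coalescing random walks

The following bounds are proved in Appendix B. Throughout, $C$ denotes an absolute constant whose value may change.

**Proposition 2.** *On every graph of Section II,*

$$\tfrac14-\eta\le\theta\le\tfrac34\qquad\text{and}\qquad|\theta-\tfrac12|\le C\sqrt{p_*}.$$

*On a regular graph, $\theta=(N-2)/(2(N-1))$.*

### C. Three coalescing random walks

**Theorem 1.** *Let $G$ be a connected, undirected, loopless weighted graph with $N\ge3$.*

*(a) The barrier satisfies $0\le\zeta\le\frac13+C\pi_*^{1/4}$.*

*(b) Whatever the value of $\pi_*$, it satisfies $\zeta\le\frac12$.*

*(c) If $G$ is vertex-transitive, then $\zeta\le\frac{N-2}{3(N-1)}$. Equality holds if and only if $G$ is complete with equal weights.*

We need two lemmas.

**Lemma 1.** *For all $t\ge0$, all nonnegative vectors $\lambda,\mu,\nu$ and all vertices $i,j,k,l$,*

$$q_t(\lambda,\mu,\mu)\,q_t(\lambda,\nu,\nu)\le q_t(\lambda,\mu,\nu)^2,\tag{5}$$

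$$q_t(i,j,k)\le q_t(i,j)\,q_t(i,k),\tag{6}$$

$$q_t(j,k,l)\le q_t(i,k,l)+q_t(j,i,l)+q_t(j,k,i).\tag{7}$$

*Proof.* If $j,k,l$ lie in distinct blocks, at least one of them can be replaced by $i$ with the blocks remaining distinct. This proves (7).

Call a polynomial *stable* if it is identically zero, or is nonzero whenever all its variables have positive imaginary part. Stability is preserved by differentiation, positive rescaling of variables and setting a variable to a real value. It is also preserved by limits of bounded degree and by the inversion $F(y)\mapsto y^mF(-1/y)$ in a variable of degree at most $m$ [12, Lemma 2.4 and Hurwitz's theorem].

Suppose that $F_0+F_1y+F_2y^2$ is stable, where the $F_r$ are polynomials in the other variables. Inverting, differentiating and inverting again shows that $2F_0+F_1y$ is stable. After rescaling, so is $F_0+F_1y$. Thus a quadratic term may be deleted, as observed in Ref. [13].

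Let $A_{ij}$ act on squarefree monomials as follows. It replaces $y_j$ by $y_i$ if the monomial contains $y_j$ but not $y_i$, and it gives zero otherwise. Then $A_{ij}^2=0$. For $\varepsilon\ge0$ and multiaffine $F$, the polynomial $e^{\varepsilon A_{ij}}F=F+\varepsilon A_{ij}F$ is obtained by substituting $y_j+\varepsilon y_i$ for $y_j$ and deleting the term in $y_i^2$. Both operations preserve stability.

By (1), the polynomial

$$F_t(y)=\sum_Sq_t(S)\prod_{i\in S}y_i$$

is obtained from $\prod_i(1+y_i)$ by applying $\exp(t\sum_{i,j}p_{ij}A_{ij})$ and rescaling all variables by $e^{-t}$. The Lie product formula shows that $F_t$ is stable.

The same argument applies to the cubic part $q_t(y,y,y)/6$. Its initial value is the third elementary symmetric polynomial. This is stable because it is proportional to the $(N-3)$rd derivative of $\prod_i(r+y_i)$ at $r=0$.

For strictly positive $\lambda$, differentiate $q_t(y+r\lambda,y+r\lambda,y+r\lambda)$ at $r=0$. This shows that $q_t(\lambda,y,y)$ is stable. For strictly positive $\nu$, the real quadratic $r\mapsto q_t(\lambda,\mu+r\nu,\mu+r\nu)$ therefore has nonnegative discriminant. This gives (5), and continuity covers nonnegative vectors.

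For (6), we may assume that $i,j,k$ are distinct. Differentiate $F_t$ in $y_i$ and set all variables except $y_j,y_k$ to zero. The result is

$$1+q_t(i,j)y_j+q_t(i,k)y_k+q_t(i,j,k)y_jy_k .$$

Its zeros express $y_k$ as a real Möbius function of $y_j$ with determinant $q_t(i,j,k)-q_t(i,j)q_t(i,k)$. If this determinant were positive, the function would preserve the upper half-plane, contradicting stability. ∎

Define

$$M(t)=\max\Big\{q_t(\nu,\nu,\nu):\ \nu_i=\pi_i\gamma_i,\ \ \gamma_i\ge0,\ \ \sum_i\pi_i\gamma_i^3=1\Big\}.$$

By Hölder's inequality, each admissible $\nu$ has total mass at most one. Hence $0<q_t(\pi,\pi,\pi)\le M(t)\le1$. The function $M$ is Lipschitz and tends to zero as $t\to\infty$.

**Lemma 2.** *Every maximizer at time $t$ satisfies, with $M=M(t)$,*

$$q_t(i,\nu,\nu)=M\gamma_i^2,\qquad \tfrac13\le\gamma_i^2\le 1/M.\tag{8}$$

*If $M$ is differentiable at $t$, then*

$$-M'(t)\ge6\sum_i\pi_i^2\gamma_i^2\,q_t(i,P_i,\nu).\tag{9}$$

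*In particular, $M$ is nonincreasing.*

*Proof.* The first-order conditions give $q_t(i,\nu,\nu)\le M\gamma_i^2$, with equality if $\gamma_i>0$. Equality also holds if $\gamma_i=0$, since the left side is nonnegative. The left side is at most one, so $\gamma_i^2\le1/M$. Summing (7) against $\nu_j\nu_k\nu_l$ gives $M\le3q_t(i,\nu,\nu)$. This proves (8).

Keep $\nu$ fixed. The function $r\mapsto M(r)-q_r(\nu,\nu,\nu)$ is nonnegative and vanishes at $t$. Hence $M'(t)$ equals the right side of (2). By (8), the first term there is

$$3M\Big(\sum_{i,j}\pi_ip_{ij}\gamma_i\gamma_j^2-1\Big).$$

This is nonpositive because $\gamma_i\gamma_j^2\le(\gamma_i^3+2\gamma_j^3)/3$ and $\pi P=\pi$. ∎

*Proof of Theorem 1(a).* We show that $h_i$ is at most about $\gamma_i^2q_t(i,P_i,\nu)$. Equation (9) then bounds $6Z$ by about the total decrease of $M$, which is at most one.

Put $T_0=\pi_*^{-2/3}$, and let $T_1$ be the first time at which $M\le\pi_*^{1/4}$.

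*Early times.* Since $h_i\le1$,

$$6\sum_i\pi_i^2\int_0^{T_0}h_i\,dt\le6\eta T_0\le6\pi_*^{1/3}.\tag{10}$$

*Intermediate times.* Fix $t$ with $T_0<t<T_1$, if there is one, and a maximizer $\nu$. Set

$$\ell=(M/\pi_*)^{2/3}\in[1,T_0],\qquad \xi=(\pi_*/M^4)^{1/3}\le1.$$

Let $H_\ell=e^{\ell(P-I)}$, and define

$$g(\mu_1,\mu_2,\mu_3)=q_{t-\ell}(\mu_1H_\ell,\mu_2H_\ell,\mu_3H_\ell).$$

This form ignores meetings during $[0,\ell]$. Hence $g\ge q_t$ on nonnegative vectors. It also satisfies (5).

A walker meets an independent stationary walker by time $\ell$ with probability at most $\pi_*(1+2\ell)$. Indeed, they coincide initially with probability at most $\pi_*$, and each jumps onto the other at expected rate at most $\pi_*$. Among three walkers started from $i,\pi,\pi$, every pair contains a stationary walker. Using both bounds in (8), we obtain

$$g(i,\nu,\nu)\le M\gamma_i^2+\frac{3\pi_*(1+2\ell)}{M}\le M\gamma_i^2(1+27\xi).\tag{11}$$

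At time $\ell$, a walker started from $i$ has made $J$ steps, where $J$ is Poisson with mean $\ell$. Starting from $P_i$ replaces $J$ by $J+1$. The total variation distance between the laws of $J$ and $J+1$ is $\frac12\mathbb E|J/\ell-1|\le1/(2\sqrt\ell)$. Therefore

$$q_t(i,P_i,\nu)\le g(i,P_i,\nu)\le g(i,i,\nu)+\frac1{2\sqrt\ell}.$$

By (5), $g(i,i,\nu)\le g(i,\nu,\nu)^2/g(\nu,\nu,\nu)$, and the denominator is at least $M$. Equation (11) and $\gamma_i^4\ge1/9$ now give

$$q_t(i,P_i,\nu)\le M\gamma_i^4\left[(1+27\xi)^2+\tfrac92\xi\right]\le M\gamma_i^4(1+C\xi).$$

A second use of (5) yields

$$h_i(t)\le\frac{q_t(i,P_i,\nu)^2}{q_t(i,\nu,\nu)}\le(1+C\xi)\,\gamma_i^2\,q_t(i,P_i,\nu).$$

By (9), $6\sum_i\pi_i^2h_i\le-(1+C\xi)M'$ for almost every such $t$. These times therefore contribute to $6Z$ at most

$$\int_{\pi_*^{1/4}}^1\left(1+C\pi_*^{1/3}m^{-4/3}\right)dm\le1+3C\pi_*^{1/4}.\tag{12}$$

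*Late times.* Averaging (7), with the inserted vertex distributed as $\pi$, gives

$$h_i\le q_t(P_i,P_i,\pi)+2q_t(i,P_i,\pi).\tag{13}$$

For $j,k\ne i$ we have $\partial_tq_t(i,j,k)\ge q_t(P_i,j,k)-3q_t(i,j,k)$. This follows from (1) if $j\neq k$, and both sides vanish if $j=k$. Sum against $p_{ij}\pi_k$ and account for the omitted term $k=i$. This gives

$$\partial_tq_t(i,P_i,\pi)\ge q_t(P_i,P_i,\pi)-\pi_ih_i-3q_t(i,P_i,\pi).$$

The integral of the left side over $[T_1,\infty)$ is nonpositive. Together with (13), this implies

$$(1-\pi_i)\int_{T_1}^\infty h_i\,dt\le5\int_{T_1}^\infty q_t(i,P_i,\pi)\,dt.$$

Since $\pi_i\le1/2$, Eq. (2) with $\nu=\pi$ gives

$$6\sum_i\pi_i^2\int_{T_1}^\infty h_i\,dt\le10\,q_{T_1}(\pi,\pi,\pi)\le10\pi_*^{1/4}.\tag{14}$$

Adding (10), (12) and (14), we find $6Z\le1+C\pi_*^{1/4}$. Part (a) follows because $\eta\le\pi_*\le1/2$. ∎

*Proof of Theorem 1(b).* By (6) and Jensen's inequality, $h_i\le\sum_jp_{ij}q_t(i,j)^2$. Let $R(t)=\sum_{i,j}\pi_i\pi_jq_t(i,j)^2$. Since $q_t$ vanishes on the diagonal, $-R'$ is twice the Dirichlet form of $q_t$ for two independent walks. Keeping only the transitions into and out of the diagonal gives

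$$-R'(t)\ge4\sum_{i,j}\pi_i^2p_{ij}q_t(i,j)^2.$$

Hence $4Z\le R(0)=1-\eta$. ∎

*Proof of Theorem 1(c).* By transitivity, $Q(t)=q_t(i,\pi,\pi)$ and $e(t)=q_t(i,P_i,\pi)$ do not depend on $i$. Thus $Q=q_t(\pi,\pi,\pi)$, and (2) gives $Q'=-6e/N$.

Three walks killed at their first meeting form a reversible chain. By the spectral theorem, $Q$ is a nonnegative combination of decaying exponentials, so it is log-convex. Consequently

$$\frac{e(t)}{Q(t)}\le\frac{e(0)}{Q(0)}=\frac N{N-1}.$$

Now (5) gives $h_i\le e^2/Q\le Ne/(N-1)$. Since $Q(0)=(N-1)(N-2)/N^2$, we obtain $\int_0^\infty h_i\,dt\le(N-2)/6$. This is the stated bound.

By continuity, equality requires $h_i(0)=1-\sum_jp_{ij}^2=(N-2)/(N-1)$. This forces $p_{ij}=1/(N-1)$ for all $j\ne i$. Conversely, on that graph three separate walkers meet at rate $6/(N-1)$, and equality holds. ∎

### D. More than three lineages

Suppose that the vertices represent communities, so that two lineages at one vertex coalesce at a finite rate. In this setting the argument has no error term and works for any number of lineages.

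**Theorem 2.** *Let lineages migrate independently on a finite set, with irreducible generator $L$ and stationary law $\pi$. Let each pair at vertex $i$ coalesce at rate $v_i\ge0$, where the $v_i$ are not all zero. Let $T_n(i)$ be the mean time to the first coalescence among $n\ge3$ lineages started at $i$. Then*

$$\sum_i\pi_i^2v_i\,T_n(i)\le\binom n2^{-1}.$$

For conservative migration among communities of sizes $N_i$, one has $\pi_i=N_i/N_{\rm tot}$ and $v_i=1/N_i$. The theorem then reads

$$\sum_i\pi_iT_n(i)\le N_{\rm tot}\Big/\binom n2 .$$

The right side is the value for a single well-mixed population. For $n=2$ equality always holds, which is Strobeck's theorem [14] in the general form given by Nagylaki [15].

*Proof.* In this proof, let $q_t$ be the symmetric $n$-linear form that gives the probability of no coalescence by time $t$. All its entries are positive.

The polynomial $q_t(y,\dots,y)$ starts at $(\sum_iy_i)^n$. Migration for time $\varepsilon$ substitutes $ye^{\varepsilon L}$ for $y$, which preserves stability. Killing at coalescence multiplies the monomial $\prod_iy_i^{k_i}$ by $\prod_i\exp(-\varepsilon v_i\binom{k_i}2)$. Each factor is one of Laguerre's classical multiplier sequences, meaning that it preserves real-rootedness in one variable. A product of positive multiplier sequences in separate variables preserves real stability [16, Theorem 1.8]. By the Lie product formula, $q_t(y,\dots,y)$ is stable.

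Put $r=n/(n-2)$. Let $M(t)$ be the maximum of $q_t(\nu,\dots,\nu)$ over $\nu_i=\pi_i\gamma_i\ge0$ with $\sum_i\pi_i\gamma_i^r=1$. Then $M(0)=1$. At a maximizer, let $m_k(i)$ be the value of $q_t$ with $k$ arguments equal to $i$ and the others equal to $\nu$. The first-order conditions give $m_1(i)/m_0(i)=\gamma_i^{r-1}$.

By stability, $\sum_k\binom nk m_k(i)x^k$ has only real zeros. Newton's inequalities make $m_k(i)$ log-concave in $k$. Hence

$$m_n(i)\le m_2(i)\left(\frac{m_1(i)}{m_0(i)}\right)^{n-2}=\gamma_i^2\,m_2(i).$$

As in Lemma 2, for almost every $t$,

$$M'=nM\sum_{i,j}\pi_iL_{ij}\gamma_i\gamma_j^{r-1}-\binom n2\sum_i\pi_i^2v_i\gamma_i^2m_2(i).$$

The first sum is nonpositive by Young's inequality and $\pi L=0$. Thus

$$-M'\ge\binom n2\sum_i\pi_i^2v_i\,q_t(i,\dots,i).$$

Integration over $t$ proves the theorem. ∎

### E. Condition for $\rho_A>1/N$

We return to the opinion model.

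**Corollary 1.** *(a) On every graph of Section II, $A$ is disfavored if $\Gamma<0$, and favored if*

$$\Gamma>\min\left\{\tfrac12,\ \tfrac13+C\pi_*^{1/4}\right\}.$$

*(b) Fix a coordination game with $\delta_A=\delta_B$. Take any sequence of regular graphs with $N\to\infty$, or any sequence of graphs with $p_*\to0$. Then $A$ is eventually favored if $x^*<1/3$, and eventually disfavored if $x^*>1/2$. Neither constant can be improved.*

For unweighted graphs, $p_*\to0$ means that the minimum degree tends to infinity. The degrees may be arbitrarily uneven.

*Proof.* Part (a) follows from Proposition 1 and Theorem 1. In part (b) we have $\pi_*\to0$, and Proposition 2 gives $\theta\to1/2$. Hence $\Gamma\to1-2x^*$, and part (a) applies.

Complete graphs have $\zeta\to1/3$, so the first constant is optimal. On the unweighted cycle, three walkers with cyclic gaps $g_1,g_2,g_3$ first meet after mean time $g_1g_2g_3/N$. Indeed, this function vanishes at a meeting, and the generator maps it to $-1$. It follows that $\zeta=(N-2)/(N(N-1))\to0$, so the second constant is optimal. ∎

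### F. Results for representative cases

We now consider the two feedback cases singled out in Ref. [7], both with $\delta_A=\delta_B$.

**Positive feedback only** ($b=c=0$). By (4), $A$ is favored exactly when

$$\frac ad>R_+=\frac{2\theta+\zeta}{2\theta-\zeta}=1+\frac ZX.$$

**Negative feedback only** ($a=d=0$). Here $A$ is favored exactly when

$$\frac{|c|}{|b|}>R_-=\frac{2-2\theta+\zeta}{2-2\theta-\zeta}=1+\frac ZY.$$

The corresponding inequality for $b/c$ in Ref. [7] should be reversed, since it results from dividing by $c<0$.

Substituting the bounds of Proposition 2 and Theorem 1 gives the following.

**Corollary 2.** *Both critical ratios are at least 1. They are at most $5+o(1)$ along any sequence of graphs with $\pi_*\to0$, and at most $2+o(1)$ along the sequences of Corollary 1(b). On every vertex-transitive graph $R_+\le2$, with equality only for the complete graph with equal weights.*

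Two examples show that dominant vertices can exceed the well-mixed values. Let $t_k$ and $m_k$ be the mean first meeting times of two and of three separate walkers when $k$ of them occupy hubs.

**The star.** As the number of leaves grows, the recurrences become $m_0=\frac13+m_1$ and $m_1=\frac13+\frac13m_0$. Thus $m_1\to2/3$, $Z\to1/6$ and $\eta\to1/4$. It follows that $\zeta\to4/9>1/3$.

**Two hubs.** Join two hubs to $n$ common neighbors by unit weights, and to each other by weight $n/2$. As $n\to\infty$, the recurrences become

$$t_0=\tfrac12+t_1,\qquad5t_1=3+2t_0+\tfrac32t_2,\qquad2t_2=1+\tfrac43t_1,$$

$$m_0=\tfrac13+m_1,\qquad8m_1=3+2m_0+3m_2,\qquad3m_2=1+\tfrac43m_1.$$

They give $t_0=23/8$, $t_1=19/8$, $m_1=1$ and $m_2=7/9$. Only triples centered at a hub contribute in the limit, so

$$\frac{Z}{2X+Z}\to\frac{m_1+m_2}{t_0+t_1}=\frac{64}{189},\qquad R_+\to\frac{253}{125}>2.$$

## IV. Conclusion

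For pairwise comparison with accumulated scores under weak selection, a network affects a new opinion through an advantage and a barrier. Among networks without a dominant vertex, the barrier is asymptotically largest in the well-mixed population. On large regular networks, and on unweighted networks of large minimum degree, the critical value of $x^*$ for equal basic scores therefore lies asymptotically between $1/3$ and $1/2$.

Several quantitative questions remain open. Our proof gives a large constant in Theorem 1(a), and we do not claim that the exponent $1/4$ is optimal. We have not proved the exact bound of Theorem 1(c) for regular graphs that are not vertex-transitive. We also do not know whether the constant 5 in Corollary 2 can be lowered to 2 for $R_+$.

## Appendix

### A. Proof of Proposition 1

The drift of $\sum_i\pi_is_i$ is

$$\sum_{i,j}\pi_ip_{ij}s_i(1-s_j)\,2\tanh\frac{\beta(f_i-f_j)}2 .$$

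Its expected time integral equals $\rho_A-1/N$. Expected occupation times of a finite absorbing chain depend smoothly on its rates. Writing $\mathbb E^\circ$ for the neutral expectation, we obtain

$$N\rho_A=1+\beta N\,\mathbb E^\circ\!\int_0^\infty\sum_{i,j}\pi_ip_{ij}s_i(1-s_j)(f_i-f_j)\,dt+O(\beta^2).\tag{A1}$$

For a family $g=(g_i)$ of state functions that vanish at consensus, define

$$\langle g\rangle=N\sum_i\pi_i^2\,\mathbb E^\circ\!\int_0^\infty g_i(s(t))\,dt .$$

Products inside these brackets are taken coordinatewise.

In the neutral process, a vertex holds $A$ exactly when its ancestor is the seed. Given the coalescing walks, at most one block therefore carries $A$, and each block does so with probability $1/N$. Hence

$$\begin{aligned}\langle su(1-u)\rangle&=X,&\langle s(1-u)^2\rangle&=Y+Z,\\ \langle(1-s)u^2\rangle&=Y,&\langle(1-s)u(1-u)\rangle&=X+Z.\end{aligned}\tag{A2}$$

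Since $\omega_i=W\pi_i$, the coefficient of $\beta$ in (A1) is

$$K(\delta_A-\delta_B)+W\big[aX+b(Y+Z)-cY-d(X+Z)\big].$$

Substituting

$$(X,Y,Z)=\frac{1-\eta}2\left(\theta-\frac\zeta2,\ 1-\theta-\frac\zeta2,\ \zeta\right)$$

gives (4). Exchanging the two opinions reverses the sign of $\Gamma$. ∎

### B. Proof of Proposition 2

Let $\mathcal L$ be the neutral generator. The flip rate of vertex $i$ is $\phi_i=|s_i-u_i|$. By (A2),

$$\langle\phi\rangle=1-\eta,\qquad\langle\phi^2\rangle=(1-\theta)(1-\eta).$$

Dynkin's formula gives

$$\langle\mathcal L\phi^2\rangle=-\sum_i\pi_i^2\Big(1+\sum_jp_{ij}^2\Big)\in[-2\eta,0].\tag{A3}$$

A flip of $i$ changes $\phi_i$ to $1-\phi_i$, and contributes $\phi_i(1-2\phi_i)$ to $\mathcal L\phi_i^2$. A flip of a neighbor $j$ raises $\phi_i$ by $p_{ij}$ if $s_j=s_i$, and lowers it by $p_{ij}$ otherwise.

*Upper bound.* The downward moves contribute at least $-2\phi_i^2$. Thus $\mathcal L\phi_i^2\ge\phi_i-4\phi_i^2$, and (A3) gives $\theta\le3/4$.

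*Lower bound.* Consider an edge with $s_i=s_j$ and weight $w$, labeled so that $\omega_i\ge\omega_j$. Its two upward moves contribute

$$2w\phi_i\phi_j(\omega_i+\omega_j)+w^2(\phi_i+\phi_j)$$

to $\sum_k\omega_k^2\mathcal L\phi_k^2$. This is at most $2w(\omega_i\phi_i+\omega_j\phi_j)$. Indeed, $\omega_i(1-\phi_j)\ge\omega_j(1-\phi_j)\ge w$ and $\omega_j\ge w$, so the difference is at least $w^2(\phi_i+\phi_j-2\phi_i\phi_j)\ge0$.

Summing over these edges bounds the upward contributions by $2\sum_i\omega_i^2\phi_i(1-\phi_i)$. Dropping the downward moves, we obtain

$$-2\eta\le\langle3\phi-4\phi^2\rangle=(4\theta-1)(1-\eta).$$

Since $\eta\le1/2$, this gives $\theta\ge1/4-\eta$.

*Regular graphs.* For $i\ne j$,

$$2\tau_{ij}=1+\sum_kp_{ik}\tau_{kj}+\sum_kp_{jk}\tau_{ik}.$$

Multiply by $p_{ij}/N^2$ and sum, using $p_{ij}=p_{ji}$. This gives $1-\eta=\eta+2(2X+Z)$ with $\eta=1/N$, which is the stated value of $\theta$.

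*Small $p_*$.* Let $U$ be either $H_\ell=e^{\ell(P-I)}$ or its derivative $H'_\ell$. Then $\pi_iU_{ij}=\pi_jU_{ji}$, and

$$\mathcal L(Us)_i^2=\partial_\ell(Us)_i^2+\sum_jU_{ij}^2\phi_j .$$

Put $\kappa_j=\pi_j^2\big(1+N\,\mathbb E^\circ\int_0^\infty\phi_j\,dt\big)$. These numbers sum to one. Dynkin's formula gives

$$\langle\partial_\ell(Us)^2\rangle=\sum_i\pi_i^2(U\mathbf 1)_i^2-\sum_j\kappa_j\sum_iU_{ji}^2.\tag{A4}$$

Write $U=\sum_{k\ge0}\alpha_kP^k$, where $|\alpha_0|=e^{-\ell}$ and $\sum_k|\alpha_k|\le2$. The part with $k\ge1$ has entries of size at most $2p_*$ and absolute row sums at most 2. Therefore $\sum_iU_{ji}^2=e^{-2\ell}+O(p_*)$, with an absolute implied constant.

Integrating (A4) over $0\le\ell\le T$ for the two choices of $U$ gives

$$\langle s^2-(H_Ts)^2\rangle\le\tfrac12+O(p_*T),\tag{A5}$$

$$\langle\phi^2\rangle=\tfrac12(1-e^{-2T})+\langle(H_T's)^2\rangle+O(p_*T).\tag{A6}$$

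Let $J$ be the number of steps made by time $T$ by a walker from $i$. Then $(H_T's)_i$ is the covariance of $J/T$ with the value of $s$ at the walker's final position. By the Cauchy–Schwarz inequality,

$$(H_T's)^2\le\frac{H_Ts-(H_Ts)^2}{T}.$$

Moreover, $\langle H_Ts-s^2\rangle=0$, because $s_i^2=s_i$ and $\mathbb E^\circ s_i(t)=1/N$ for all $i$ and $t$. Thus (A5) gives $\langle(H_T's)^2\rangle\le1/(2T)+O(p_*)$.

Taking $T=p_*^{-1/2}$ in (A6) yields $(1-\theta)(1-\eta)=\frac12+O(\sqrt{p_*})$. The claim follows from $\eta\le\min(p_*,1/2)$. ∎
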